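# Limits of Defense Against Stealthy Attacks in Partially Observed Linear Systems: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an agent can defend a partially observed linear system against the likelihood-based stealthy attacks of Zhou and Hu, whose agent always uses the LQG controller. Our agent commits to any well-posed, non-randomized, possibly nonlinear feedback, and both attack channels adapt to the observations. When the attacker's weight on damage is below an explicit threshold, we prove a lower bound for all such agents and show that a unique policy attains it. That policy is affine and has twice the order of the plant. Above the threshold, the attacker's payoff is unbounded against every agent. The lower bound uses attacks indexed by a secret Gaussian key, under whose mixture the innovation is exactly a Brownian motion. For attacks on the observations alone, the LQG controller is minimax exactly when the attacker's problem against it is bounded. If such attacks have stealthiness budget $s$, the best agent keeps at least a fraction $e^{-2s}$ of the benefit of feedback, and an example attains this fraction. Against deterministic observation attacks it keeps at least $1/(1+2s)$.

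*Key words:* stealthy attack; minimax control; partially observable system; Kalman–Bucy filtering; lower bound

## 1 Introduction

An optimal attack on a fixed controller measures the weakness of that controller. It does not tell the operator whether a better one exists. The operator could lower the filter gain, discard suspicious measurements, or run a detector and change policy after an alarm. The damage that remains after the best such response is a property of the plant, and computing it requires a lower bound that holds for nonlinear controllers.

Zhou and Hu [18] recently gave a continuous-time formulation of stealthy attacks on linear-quadratic-Gaussian (LQG) systems. Their attacker perturbs the state and the observations, and weighs the resulting cost against the expected log-likelihood of the innovation. They obtain optimal attacks under three restrictions: the agent ignores the threat, the observation attack is deterministic, and the horizon is short. Strategic agents and adaptive observation attacks are left open in [18, Sections 5.1 and 7].

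Trade-offs between Kullback–Leibler stealthiness and damage are known for fixed estimators and controllers [1, 6], and randomization can help the attacker [14]. Games with a strategic defender have been studied for discrete-time injection attacks [17] and for attacks on the noise channel of a diffusion [12]. Minimax LQG control [13] charges the adversary the relative entropy of all driving noises. In the present model the attacker sees only the output, and coordinated state and observation attacks can have zero relative entropy.

The closest earlier work is the mixed $H_2/H_\infty$ theory of Doyle, Zhou, Glover and Bodenheimer [5], in which a worst-case disturbance depends causally on a white noise. Related criteria and their convex formulation appear in [3, 8]. These works treat time-invariant plants and optimize over linear controllers. The Riccati equation in our upper bound is a finite-horizon counterpart of theirs, and our reduction to an estimation problem follows [4]. Proving that a linear rule is minimax through a Gaussian least favorable distribution is also an established method [2, 16]. Here that distribution must be supported on feedback attacks, and we build it from the Schalkwijk–Kailath code [15].

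In this paper, we remove the three restrictions together and compute the attacker's payoff against the best agent. Throughout, the attacker knows the agent's policy and the policy uses no private randomness. Our contributions are the following.

1. We find the exact minimax value for every horizon and every damage weight $\lambda$ other than one critical value $\lambda_0$. For $\lambda<\lambda_0$, it is given by a concave control problem for one covariance matrix, and the minimax policy is unique and affine. For $\lambda>\lambda_0$, it is infinite. Redesigning the agent can therefore extend the well-posedness results of [18] up to $\lambda_0$ and no further.

2. For pure observation attacks, we show that no policy improves on LQG while the attacker's problem against LQG is bounded. Beyond that range, a different filter gain keeps the problem bounded for all weights and horizons.

3. For pure observation attacks with a stealthiness budget, we find the exact trade-off and sharp bounds on it. Adaptive and deterministic attacks do equal damage to the LQG agent. Against the best agent, a deterministic attacker may need an exponentially larger budget. For stable time-invariant plants, under controllability and observability assumptions, we also find the budget per unit time that makes feedback useless.

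Section 2 sets up the game. Section 3 constructs the attacks behind the lower bound, and Section 4 states the minimax theorem. Section 5 treats observation attacks under a budget. Section 6 gives examples, and Section 7 concludes. Proofs are collected in the appendices.

**Notations.** The horizon is $[0,T]$, and time indices are often omitted. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_S^2=u^\top Su$. Symmetric matrices carry the semidefinite order. The space $L^2$ consists of deterministic square-integrable functions on $[0,T]$. The constant $C$ may change from line to line, and $t_+=\max\{t,0\}$.

## 2 Agent's policies and attacked dynamics under partial observability

This section extends the model of [18] to general policies and reduces the game to an estimation problem.

### 2.1 Model setup

The state $X^c\in\mathbb R^d$ and the observation $Y^c\in\mathbb R^m$ satisfy
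$$
\begin{aligned}
dX^c_t&=(A_tX^c_t+B_tu_t+a_t+\rho_t)\,dt+\sigma_V\,dV_t, & X_0^c&\sim N(x_0,R_0),\\
dY^c_t&=(H_tX^c_t+h_t+\tau_t)\,dt+\sigma_W\,dW_t, & Y^c_0&=0 .
\end{aligned}\tag{1}
$$
The Brownian motions $V,W$ and the initial state are independent, and all processes are adapted to the filtration they generate. The coefficients are deterministic and continuous. The matrices $\sigma_V\sigma_V^\top$ and $N:=\sigma_W\sigma_W^\top$ are positive definite. The agent's cost is
$$
\mathcal D:=\mathbb E\int_0^T\big(\|X^c_t-r_t\|_{Q_t}^2+\|u_t\|_{S_t}^2\big)\,dt ,
$$
with continuous $r$, $Q\ge0$ and $S>0$.

Let $R$ be the Kalman–Bucy error covariance, and set $L:=RH^\top N^{-1/2}$ and $K:=BS^{-1}B^\top$. The filter that assumes no attack, and its whitened innovation $y$ (denoted $I^a$ in [18]), are given by
$$
d\hat X^a=(A\hat X^a+Bu+a)\,dt+L\,dy,\qquad dY^c=(H\hat X^a+h)\,dt+N^{1/2}dy,\tag{2}
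$$
with $\hat X^a_0=x_0$ and $y_0=0$.

We write the state attack as $\rho=G\nu$, where $G$ is a continuous $d\times k$ matrix, and charge it $\frac12\|\nu\|^2$. The choice $G=P^{-1/2}$ gives the penalty $\frac12\rho^\top P\rho$ of [18]. The choice $G=0$ gives *pure observation attacks*.

**Definition 1.** A *policy* is a progressively measurable functional $u_t=\phi(t,y)$ with two properties, both holding almost everywhere for Wiener measure: $\int_0^T\|u\|^2dt<\infty$, and the map $y\mapsto Y^c$ defined by (2) has a causal inverse. An *attack* is an $\{\mathscr F^{Y^c}_t\}$-progressive pair $(\nu,\tau)$ with $\mathbb E\int_0^T(\|\nu\|^2+\|\tau\|^2)\,dt<\infty$.

The invertibility condition says that $y$ and $Y^c$ carry the same information, as they do in [18]. It holds for linear filters, for feedbacks that are Lipschitz in the path of $Y^c$, and for arbitrary measurable sampled-data feedbacks. In particular, a policy may run a detector at sampling times and switch after an alarm. The attack class is the full class [18, (11)], so $\tau$ need not be deterministic.

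**Proposition 2.** *There is a Brownian motion $w$, depending on neither the policy nor the attack, with the following properties.*

*(i) For every policy and attack, $w$ is an $\{\mathscr F^{Y^c}_t\}$-Brownian motion and $\operatorname{cov}(X^c_t\mid\mathscr F_t^{Y^c})=R_t$. The processes*
$$x_t:=\mathbb E(X^c_t\mid\mathscr F^{Y^c}_t),\qquad \Delta:=x-\hat X^a,\qquad \beta:=N^{-1/2}(H\Delta+\tau)$$
*satisfy*
$$
dx=(Ax+Bu+a+G\nu)\,dt+L\,dw,\qquad dy=\beta\,dt+dw,\qquad \dot\Delta=A\Delta+G\nu-L\beta.\tag{3}
$$

*(ii) Let $(\beta,\nu)$ be square-integrable and progressive for both $\{\mathscr F^w_t\}$ and $\{\mathscr F^y_t\}$, where $y=w+\int\beta\,dt$. Then $(\nu,\,N^{1/2}\beta-H\Delta)$ is an attack.*

We may therefore describe attacks by $(\beta,\nu)$. The stealthiness of [18, Proposition 8] is
$$\mathcal S:=\tfrac12\,\mathbb E\int_0^T\|\beta_t\|^2dt .$$
For a weight $\lambda>0$, the attacker's payoff and the minimax value are
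$$
\mathcal J:=\lambda\mathcal D-\mathcal S-\tfrac12\mathbb E\int_0^T\|\nu_t\|^2dt,\qquad
\mathcal J^*:=\inf_{\text{policies}}\ \sup_{\text{attacks}}\ \mathcal J .
$$
The objective minimized in [18] is $-\mathcal J$.

### 2.2 Reduction via completion of squares

Define the open-loop gain $\gamma_0$ and the critical weight $\lambda_0\in(0,\infty]$ by
$$
\gamma_0^2:=\sup\Big\{\int_0^T\|z\|_Q^2\,dt:\ \dot z=Az+G\nu,\ z_0=0,\ \|\nu\|_{L^2}\le1\Big\},\qquad \lambda_0:=\frac1{2\gamma_0^2}.
$$
For pure observation attacks, $\lambda_0=\infty$. With $K^\lambda:=K-2\lambda GG^\top$, consider
$$
\begin{aligned}
&\dot F+A^\top F+FA+Q-FK^\lambda F=0, & F_T&=0,\\
&\dot{\mathbf f}+A^\top\mathbf f+2Fa-2Qr-FK^\lambda\mathbf f=0, & \mathbf f_T&=0 .
\end{aligned}\tag{4}
$$
When (4) has a solution, set
$$
\begin{gathered}
A^\lambda:=A+2\lambda GG^\top F,\qquad a^\lambda:=a+\lambda GG^\top\mathbf f,\qquad U:=FKF,\\
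\mathsf u_t(x):=-S_t^{-1}B_t^\top(F_tx+\tfrac12\mathbf f_t),\qquad \tilde\nu:=\nu-2\lambda G^\top(Fx+\tfrac12\mathbf f),\\
\mathcal D_\lambda:=x_0^\top F_0x_0+\mathbf f_0^\top x_0+\int_0^T\Big(\operatorname{Tr}(FLL^\top+QR)+\|r\|_Q^2+\mathbf f^\top a-\tfrac14\mathbf f^\top K^\lambda\mathbf f\Big)dt .
\end{gathered}
$$

**Proposition 3.** *(i) If $\lambda>\lambda_0$, then $\sup\mathcal J=\infty$ for every policy, even over deterministic attacks with $\mathcal S=0$.*

*(ii) If $\lambda<\lambda_0$, then (4) has a solution on $[0,T]$, and*
$$dx=(A^\lambda x+Bu+a^\lambda+G\tilde\nu)\,dt+L\,dw.\tag{5}$$
*Whenever $\mathbb E\int_0^T\|u\|^2dt<\infty$,*
$$
\mathcal J=\lambda\mathcal D_\lambda+\mathbb E\int_0^T\Big(\lambda\|u-\mathsf u(x)\|_S^2-\tfrac12\|\beta\|^2-\tfrac12\|\tilde\nu\|^2\Big)dt.\tag{6}
$$

The agent would like to apply $\mathsf u(x)$, but it cannot compute $x$ without knowing the attack. For a gain $\Gamma\in L^2$, it can run the observer
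$$
d\zeta=(A^\lambda\zeta+Bu+a^\lambda)\,dt+\Gamma\,dy,\qquad\zeta_0=x_0.\tag{7}
$$
We denote by $u^\Gamma$ the affine policy $u=\mathsf u(\zeta)$. Its state $(\hat X^a,\zeta)$ has dimension $2d$. For an arbitrary policy $u$, put
$$
\mathcal E(u,\Gamma):=\mathbb E_0\int_0^T\|u-\mathsf u(\zeta)\|_S^2\,dt\in[0,\infty],
$$
where $y$ is a Brownian motion under $\mathbb E_0$. This quantity vanishes exactly when $u=u^\Gamma$ almost everywhere.

If $G=0$, then $u^L$ is the LQG policy of [18], and $\mathcal D_\lambda$ equals its attack-free cost $\mathcal D_0$.

## 3 Keyed attacks and their stealthiness

An agent that knows the attack can undo it, so a lower bound needs a family of attacks that the agent cannot tell apart. Assume $\lambda<\lambda_0$. Fix $l\ge1$ and matrix functions $v,n\in L^2$ of sizes $m\times l$ and $k\times l$. Set
$$
\Pi_t:=\Big(I+\int_0^tv^\top v\,ds\Big)^{-1},\qquad \dot z=A^\lambda z+Gn-Lv,\quad z_0=0_{d\times l}.\tag{8}
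$$

**Definition 4.** The *keyed attack* with profile $(v,n)$ and key $\xi\in\mathbb R^l$ is
$$
\beta_t=v_t\eta_t,\qquad\tilde\nu_t=n_t\eta_t,\qquad\eta_t:=\xi-\int_0^t\Pi v^\top dy .
$$

The process $y$ produced by this rule depends on neither $u$ nor $\nu$. If $\mathbb E\int\|u\|^2dt=\infty$ for some key, then the attack with the same $\beta$ and with $\nu=0$ already has infinite payoff. The next result covers the remaining case.

**Proposition 5.** *Let $u$ be a policy with $\mathbb E\int\|u\|^2dt<\infty$ for every key. Then every key defines an attack. Let $\xi\sim N(0,I)$ be independent of the system's noises. Then $y$ is a standard Brownian motion in its own filtration, and the averages of $\mathcal S$ and $\mathcal J$ over the key are*
$$
\begin{aligned}
\overline{\mathcal S}&=\tfrac12\int_0^T\operatorname{Tr}(v\Pi v^\top)\,dt=\tfrac12\log\det\Big(I+\int_0^Tv^\top v\,dt\Big),\\
\overline{\mathcal J}&=\lambda\mathcal D_\lambda+\lambda\,\mathcal E(u,L+z\Pi v^\top)+\int_0^T\Big(\lambda\operatorname{Tr}(Uz\Pi z^\top)-\tfrac12\operatorname{Tr}(v\Pi v^\top)-\tfrac12\operatorname{Tr}(n\Pi n^\top)\Big)dt .
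\end{aligned}\tag{9}
$$

**Remark 6.** The attacker injects $v\xi$ and subtracts the agent's best estimate of it. The subtraction gives the agent no information, but it lowers the average stealthiness cost from $\frac12\operatorname{Tr}\int v^\top v\,dt$ to a log-determinant. This is the feedback code of [15], and $\overline{\mathcal S}$ is the mutual information between $\xi$ and $y$ [7]. Kyle's insider hides in a Brownian order flow in the same way [10].

As in [18], $\mathcal S$ is the evidence available to a detector that knows the attack, including its key. A detector without the key sees exactly the attack-free law.

## 4 Optimal design of the minimax agent

For a symmetric $d\times d$ matrix $\Sigma$ and a matrix $j$ with $d$ rows, define
$$
q(\Sigma,j):=\sup_Y\big\{2\operatorname{Tr}(Y^\top j)-\operatorname{Tr}(Y^\top\Sigma Y)\big\}\in[0,\infty].\tag{10}
$$
This equals $\operatorname{Tr}(j^\top\Sigma^{-1}j)$ when $\Sigma>0$, and it is infinite unless $\Sigma\ge0$. It is jointly convex, lower semicontinuous, and nonincreasing in $\Sigma$.

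For $j=[\,g\ \ b\,]\in L^2$, with blocks of sizes $d\times m$ and $d\times k$, let $\Sigma$ solve
$$
\dot\Sigma=A^\lambda\Sigma+\Sigma(A^\lambda)^\top+Gb^\top+bG^\top+LL^\top-(L-g)(L-g)^\top,\qquad\Sigma_0=0,\tag{11}
$$
and set
$$
\Phi(j):=\int_0^T\Big(\lambda\operatorname{Tr}(U\Sigma)-\tfrac12q(\Sigma,j)\Big)dt .
$$
The matrix $\Sigma$ represents the covariance of the part of $x$ that the attacker hides from the agent.

**Theorem 7.** *Let $0<\lambda<\lambda_0$. The functional $\Phi$ is concave and attains a finite maximum. For any maximizer $j^*=[\,g^*\ \ b^*\,]$, every policy $u$ satisfies*
$$
\sup_{\text{attacks}}\mathcal J\ \ge\ \lambda\mathcal D_\lambda+\Phi(j^*)+\lambda\,\mathcal E(u,L-g^*).\tag{12}
$$
*Keys of dimension $d$ suffice for this bound. Equality holds for $u=u^{L-g^*}$. Consequently,*
$$\mathcal J^*=\lambda\mathcal D_\lambda+\max\Phi,$$
*and $u^{L-g^*}$ is the unique minimax policy, up to null sets.*

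Thus no detection or switching logic can improve on an affine observer. The last term in (12) bounds from below what the agent loses by deviating from it.

The next result says when the Kalman gain $L$ should be kept. Let
$$
\gamma^2:=\sup\Big\{\int_0^T\|z\|_U^2\,dt:\ z\text{ solves (8) with }l=1,\ \|v\|_{L^2}^2+\|n\|_{L^2}^2\le1\Big\}.
$$

**Corollary 8.** *Let $0<\lambda<\lambda_0$.*

*(i) If $2\lambda\gamma^2\le1$, then $u^L$ is minimax and $\mathcal J^*=\lambda\mathcal D_\lambda$.*

*(ii) If $2\lambda\gamma^2>1$, then $\sup\mathcal J=\infty$ against $u^L$, whereas $\lambda\mathcal D_\lambda<\mathcal J^*<\infty$.*

*In particular, for pure observation attacks, the LQG policy is minimax if and only if the attacker's payoff against it is bounded.*

## 5 Observation attacks under a stealthiness budget

In this section $G=0$, so that $A^\lambda=A$ and $U$ does not depend on $\lambda$. For $s>0$, the degradation that the best agent must accept is
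$$
\mathcal V(s):=\inf_{\text{policies}}\ \sup_{\text{attacks with }\mathcal S\le s}\ (\mathcal D-\mathcal D_0).
$$
Let $\mathcal V^{\det}(s)$ be the same quantity with $\tau$ restricted to be deterministic, as in [18].

Let $\Sigma^\circ$ solve $\dot\Sigma^\circ=A\Sigma^\circ+\Sigma^\circ A^\top+LL^\top$ with $\Sigma^\circ_0=0$, and define the *benefit of feedback*
$$\mathcal B:=\int_0^T\operatorname{Tr}(U\Sigma^\circ)\,dt .$$
By (6), the best open-loop control has cost $\mathcal D_0+\mathcal B$. We assume $\mathcal B>0$. Let $\gamma=\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of the operator $v\mapsto U^{1/2}z$ defined by (8) with $l=1$. Its squared Hilbert–Schmidt norm is $\sum_i\gamma_i^2=\mathcal B$.

**Theorem 9.** *Against the LQG policy, the largest degradation with $\mathcal S\le s$ is $2\gamma^2s$, and a deterministic attack attains it. Against the best policy,*
$$
\mathcal V(s)=\sup\Big\{\int_0^T\operatorname{Tr}(U\Sigma)\,dt:\ g\in L^2,\ \int_0^Tq(\Sigma,g)\,dt\le2s\Big\},\tag{13}
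$$
*where $\Sigma$ solves (11) with $b=0$. Moreover,*
$$
\sup_{s_i\ge0,\ \sum_i s_i\le s}\ \sum_i\gamma_i^2(1-e^{-2s_i})\ \le\ \mathcal V(s)\ \le\ \mathcal B\,(1-e^{-2s}),\tag{14}
$$
*while*
$$
\mathcal V^{\det}(s)\ \le\ \frac{2\gamma^2s\,\mathcal B}{\mathcal B+2\gamma^2s}\ \le\ \mathcal B\,\frac{2s}{1+2s}.\tag{15}
$$

In particular, $\gamma^2(1-e^{-2s})\le\mathcal V(s)\le2\gamma^2s$. For small budgets, no agent improves on LQG to first order. Section 6.1 shows that both bounds in (14) can be equalities.

We next let the budget grow with the horizon. Suppose that $A,B,H,Q,S$ are constant and that $A$ is Hurwitz. The Riccati solutions are then bounded, with $L_t\to L_\infty$ as $t\to\infty$ and $U_t\to U_\infty$ as $T-t\to\infty$ [9, Chapters 3–4]. Let $\Sigma_\infty$ solve $A\Sigma_\infty+\Sigma_\infty A^\top+L_\infty L_\infty^\top=0$, so that $\mathcal B/T\to\operatorname{Tr}(U_\infty\Sigma_\infty)$.

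**Theorem 10.** *In this time-invariant, stable setting, assume that $(A,L_\infty)$ is controllable. For every rate $\kappa>0$, the ratio $\mathcal V(\kappa T)/T$ converges as $T\to\infty$ to*
$$
\psi(\kappa):=\max\Big\{\operatorname{Tr}(U_\infty\Sigma):\ A\Sigma+\Sigma A^\top+L_\infty g^\top+gL_\infty^\top-gg^\top\ge0,\ \ q(\Sigma,g)\le2\kappa\Big\}.
$$
*If $(A,U_\infty)$ is also observable, then $\psi(\kappa)=\operatorname{Tr}(U_\infty\Sigma_\infty)$ if and only if $\kappa\ge-\operatorname{Tr}A$. For $d=m=1$ and $A=-\alpha$,*
$$
\psi(\kappa)=U_\infty\Sigma_\infty\bigg[1-\Big(\frac{(\alpha-\kappa)_+}{\alpha+\kappa}\Big)^2\bigg].\tag{16}
$$

Under these assumptions, an adaptive attacker removes the whole long-run benefit of feedback at the finite rate $-\operatorname{Tr}A$. A deterministic attacker cannot do so at any finite rate. This follows from (15), because $\gamma$ stays bounded as $T\to\infty$.

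## 6 Examples

### 6.1 Sensing before actuation

Take a scalar system with
$$T=2,\quad A=0,\quad Q=S=\sigma_V=\sigma_W=1,\quad H_t=(1-t)_+,\quad B_t=(t-1)_+,\quad G=0.$$
Then $L$ is supported on $[0,1]$ and $U$ on $[1,2]$. The operator $v\mapsto U^{1/2}z=-U^{1/2}\int_0^1Lv\,dt$ has rank one, so $\gamma^2=\mathcal B>0$. Theorem 9 gives
$$
\mathcal V(s)=\mathcal B(1-e^{-2s}),\qquad\mathcal V^{\det}(s)\le\mathcal B\,\frac{2s}{1+2s}.
$$
To match an adaptive attacker with budget $s$, a deterministic attacker needs a budget of at least $(e^{2s}-1)/2$.

The minimax policy is explicit here. Let $c:=2\lambda\mathcal B-1>0$, so that the payoff against LQG is unbounded. Put $\theta_t:=\int_0^tL^2ds\big/\int_0^1L^2ds$ and $g:=Lc\theta/(1+c\theta)$. Then
$$\Sigma=\|L\|_{L^2}^2\,\frac{c\theta^2}{1+c\theta},\qquad \int_0^2 q(\Sigma,g)\,dt=\log(1+c).$$
The resulting value of $\Phi$ equals $\sup_s(\lambda\mathcal V(s)-s)$, so $g$ is a maximizer by (13). Hence
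$$
\mathcal J^*=\lambda\mathcal D_0+\tfrac12\big(c-\log(1+c)\big),\qquad\Gamma_t=\frac{L_t}{1+c\,\theta_t}.
$$
The agent discounts later measurements more heavily than earlier ones.

### 6.2 One-dimensional mean-reverting dynamics

Consider the model of [18, Section 6.1], in which $A=-1$, $Q=10$, $B=H=S=P=1$ and $R_0=0$.

With both channels attacked and $T=1/2$, the minimum of $\int(\dot z+z)^2dt\big/\int z^2dt$ over $z_0=0$ is $1+\omega^2$, where $\omega$ is the least positive root of $\tan(\omega/2)=-\omega$. Hence $\lambda_0=(1+\omega^2)/20\approx0.72$. Some agent keeps the attacker's problem bounded below this weight, and none does above it.

For pure observation attacks with budget $\kappa T$, we have $\gamma^2\to U_\infty L_\infty^2$ and $\mathcal B/T\to U_\infty L_\infty^2/2$ as $T\to\infty$. Theorems 9 and 10 give the long-run fraction of $\mathcal B$ that the agent keeps.

| Agent | Observation attack | Fraction kept | At $\kappa=1$ |
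|---|---|---|---|
| LQG | deterministic or adaptive | $1-4\kappa$ | $-3$ |
| best | deterministic | at least $1/(1+4\kappa)$ | at least $1/5$ |
| best | adaptive | $\big((1-\kappa)_+/(1+\kappa)\big)^2$ | $0$ |

## 7 Conclusions and future studies

We computed the minimax value of the likelihood-based attack game for non-randomized policies and $\lambda\ne\lambda_0$. Below $\lambda_0$, keyed feedback attacks give a lower bound for every policy, and one affine policy attains it. For observation attacks, the restriction to deterministic signals costs the attacker nothing against LQG, but it can cost exponentially much against the best agent.

We have not treated the critical weight $\lambda=\lambda_0$. The lower bound also does not cover agents that randomize privately, as in watermarking, because the attacker can then no longer compute the innovation. The value of the game for such agents is left open.

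## A Proofs of Propositions 2 and 3 in Section 2

**Proof of Proposition 2.** For the LQG policy, these filtering equations appear in [18, Section 2.3]. We check them for every policy.

Let $dX^\circ=AX^\circ dt+\sigma_VdV$ with $X_0^\circ=X_0^c$, and let $dY^\circ=HX^\circ dt+\sigma_WdW$. Let $\hat X^\circ$ and $w$ be the Kalman–Bucy estimate and the whitened innovation of this pair.

(i) The difference $X^c-X^\circ$ solves a linear ODE driven by $Bu+a+G\nu$, so it is adapted to $Y^c$. Hence $dY^c=c_t\,dt+dY^\circ$, where $c$ is adapted to $Y^c$ and $\int\|c\|^2dt<\infty$ almost surely.

Given the path of $X^\circ$, the process $Y^c$ is of diffusion type with an almost surely square-integrable drift. Its law on $[0,t]$ is therefore absolutely continuous with respect to that of $\sigma_WW$, with the Girsanov exponential as density [11, Chapter 7]. This density is the product of
$$
\exp\Big(\int_0^t(HX^\circ)^\top N^{-1}dY^\circ-\tfrac12\int_0^t\|HX^\circ\|^2_{N^{-1}}ds\Big)
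$$
and a functional of $Y^c$ alone. By Bayes' formula, $X_t^\circ$ has the same conditional law given $\mathscr F_t^{Y^c}$ as given $\mathscr F_t^{Y^\circ}$.

It follows that $x=\hat X^\circ+X^c-X^\circ$ and that the conditional covariance is $R$. Also $dw=N^{-1/2}\big(dY^c-(Hx+h+\tau)dt\big)$ is the innovation of $Y^c$, so $w$ is a Brownian motion in that filtration. This gives the first equation in (3). Comparing with (2) gives the other two.

(ii) Define $y$, then $u=\phi(\cdot,y)$, then $x$ and $\Delta$ by (3). Put $X^c:=x+X^\circ-\hat X^\circ$ and define $Y^c$ by (2). Substitution gives (1). The law of $y$ is absolutely continuous with respect to Wiener measure, so $\mathscr F^y_t=\mathscr F^{Y^c}_t$ by Definition 1. Square integrability of $\tau$ follows from the equation for $\Delta$. ∎

We use the following form of the bounded real lemma twice.

**Lemma 11.** *Let $A$, $G$, $Q\ge0$ and $K\ge0$ be continuous, and suppose that $2\lambda\gamma_0^2<1$. Then the first equation in (4) has a solution $F\ge0$ on $[0,T]$. If $\dot z=Az+G\nu$ on $[t,T]$, then*
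$$
\int_t^T\!\Big(\lambda\|z\|_Q^2-\tfrac12\|\nu\|^2\Big)ds=\lambda z_t^\top F_tz_t+\int_t^T\!\Big(\lambda\|Fz\|_K^2-\tfrac12\|\nu-2\lambda G^\top Fz\|^2\Big)ds.\tag{17}
$$

**Proof.** On its maximal interval of existence, $F$ solves a Lyapunov equation with coefficient $A-\frac12K^\lambda F$ and source $Q$. Hence $F\ge0$ there. Differentiating $z^\top Fz$ gives (17) on that interval.

The left side of (17) is at most
$$\lambda\big(C\|z_t\|+\gamma_0\|\nu\|_{L^2}\big)^2-\tfrac12\|\nu\|_{L^2}^2\le C\|z_t\|^2,$$
uniformly in $t$ and $\nu$. The feedback $\nu=2\lambda G^\top Fz$ therefore gives $\lambda F_t\le CI$. So $F$ does not blow up. ∎

**Proof of Proposition 3.** (i) Choose a continuous $\nu^\circ$ whose response $z^\circ$ satisfies $\lambda\int\|z^\circ\|_Q^2dt>\frac12\int\|\nu^\circ\|^2dt$. Consider the two attacks with $\beta=0$ and $\nu=\pm c\,\nu^\circ$. Both leave $y$ and $u$ unchanged, and they shift the state by $\pm cz^\circ$. Their average payoff is at least
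$$c^2\int_0^T\big(\lambda\|z^\circ\|_Q^2-\tfrac12\|\nu^\circ\|^2\big)dt,$$
which tends to infinity with $c$.

(ii) Lemma 11 gives $F$, and the equation for $\mathbf f$ is linear. Equation (5) is (3) rewritten in terms of $\tilde\nu$. By Proposition 2,
$$\mathbb E\|X^c-r\|_Q^2=\mathbb E\|x-r\|_Q^2+\operatorname{Tr}(QR).$$
With $p:=Fx+\frac12\mathbf f$, we have
$$
2p^\top(Bu+G\nu)+\|u\|_S^2-\frac{\|\nu\|^2}{2\lambda}=\|u-\mathsf u(x)\|_S^2-\frac{\|\tilde\nu\|^2}{2\lambda}-p^\top K^\lambda p .
$$
Apply Itô's formula to $x^\top Fx+\mathbf f^\top x$ and use this identity. The remaining terms in $x$ cancel by (4). The stochastic integral has mean zero, since $\mathbb E\sup_t\|x_t\|^2<\infty$. This gives (6). ∎

## B Proof of Proposition 5 in Section 3

Since $\dot\Pi=-\Pi v^\top v\Pi$, the equation $d\eta=-\Pi v^\top(v\eta\,dt+dw)$ has the solution
$$
\eta_t=\Pi_t\Big(\xi-\int_0^tv^\top dw\Big).\tag{18}
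$$
For a fixed key, $\beta$ is thus square-integrable and adapted to both $w$ and $y$, so these two processes generate the same filtration. Solving (5) gives a square-integrable adapted $x$, and hence $\nu$. By Proposition 2(ii), this is an attack.

Now let $\xi\sim N(0,I)$, and consider the observation $d\tilde y=v\xi\,dt+dw$. The posterior of $\xi$ is Gaussian, with covariance $\Pi_t$ and mean
$$\Pi_t\int_0^tv^\top d\tilde y=\xi-\eta_t.$$
Hence $dy=d\tilde y-v(\xi-\eta)\,dt$ is the innovation of $\tilde y$, and $y$ is a Brownian motion. Moreover, $\eta_t\sim N(0,\Pi_t)$ is independent of $\mathscr F^y_t$. The formula for $\overline{\mathcal S}$ follows, because $\frac d{dt}\log\det\Pi^{-1}=\operatorname{Tr}(v\Pi v^\top)$.

Next,
$$
d(z\eta)=(A^\lambda z\eta+G\tilde\nu-L\beta)\,dt-z\Pi v^\top dy .
$$
Subtract this from (5) and use $dw=dy-\beta\,dt$. We find that $\zeta:=x-z\eta$ solves (7) with $\Gamma=L+z\Pi v^\top$. Both $u_t$ and $\zeta_t$ are $\mathscr F^y_t$-measurable, so independence gives
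$$
\mathbb E\|u_t-\mathsf u_t(x_t)\|_S^2=\mathbb E\|u_t-\mathsf u_t(\zeta_t)\|_S^2+\operatorname{Tr}(U_tz_t\Pi_tz_t^\top),\tag{19}
$$
as an identity in $[0,\infty]$. Averaging (6) over the key proves (9). ∎

## C Proofs of Theorem 7 and Corollary 8 in Section 4

We first show that keyed attacks approximate every trajectory of (11) with finite cost.

**Lemma 12.** *Let $j=[\,g\ \ b\,]\in L^2$ satisfy $\int_0^T q(\Sigma,j)\,dt<\infty$. There are profiles $(v,n)$ with $l=d$, indexed by $\varepsilon>0$, such that*
$$\operatorname{Tr}(v\Pi v^\top)+\operatorname{Tr}(n\Pi n^\top)\le q(\Sigma,j)\quad\text{a.e.}$$
*As $\varepsilon\to0$, they satisfy $z\Pi z^\top\to\Sigma$ uniformly and $z\Pi v^\top\to-g$ in $L^2$.*

**Proof.** Finite cost and continuity give $\Sigma\ge0$ on $[0,T]$. Let $\dot\Psi=A^\lambda\Psi$ with $\Psi_0=I$. Then $\tilde\Sigma:=\Sigma+\varepsilon\Psi\Psi^\top$ is positive definite, and it solves the equation in (11) from the initial value $\varepsilon I$. Define
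$$
E_1:=-g^\top\tilde\Sigma^{-1},\qquad E_2:=b^\top\tilde\Sigma^{-1},\qquad\tilde A:=A^\lambda+GE_2-LE_1 .
$$
Let $\dot Z=\tilde AZ$ with $Z_0=\sqrt\varepsilon I$, and take $v:=E_1Z$ and $n:=E_2Z$.

Both $Z\Pi Z^\top$ and $\tilde\Sigma$ solve
$$\dot X=\tilde AX+X\tilde A^\top-XE_1^\top E_1X,\qquad X_0=\varepsilon I.$$
The coefficients are integrable, so uniqueness gives $Z\Pi Z^\top=\tilde\Sigma$. Consequently $Z\Pi v^\top=-g$, and
$$\operatorname{Tr}(v\Pi v^\top)+\operatorname{Tr}(n\Pi n^\top)=q(\tilde\Sigma,j)\le q(\Sigma,j).$$

Finally, $z=Z-\sqrt\varepsilon\,\Psi$ and $\Pi\le I$. As $\varepsilon\to0$, the matrices $Z\Pi^{1/2}$ stay uniformly bounded and $v\Pi^{1/2}$ stays bounded in $L^2$. Both limits follow. ∎

**Proof of Theorem 7.** The proof consists of five steps.

**Step 1. Prove the lower bound.** Let $\Phi(j)>-\infty$, and let $u$ be a policy with finite worst-case payoff. Then Proposition 5 applies, and the supremum over attacks is at least the average (9).

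Use the profiles of Lemma 12. Their gains $L+z\Pi v^\top$ converge to $L-g$ in $L^2$. By Itô's isometry, the corresponding solutions of (7) differ from the one with gain $L-g$ by a term that tends to zero in mean square. Hence
$$
\sup_{\text{attacks}}\mathcal J\ge\lambda\mathcal D_\lambda+\Phi(j)+\lambda\,\mathcal E(u,L-g).\tag{20}
$$

**Step 2. Regularize the concave problem.** For $\varepsilon\in[0,1]$, add $\varepsilon I$ to both the initial value and the right side of (11). Write $\Sigma^\varepsilon$ for the solution, $\Phi_\varepsilon$ for the resulting objective, and $\mathcal C:=\int_0^T q(\Sigma^\varepsilon,j)\,dt$. Then $\Phi_0=\Phi$, the functional $\Phi_\varepsilon$ is nondecreasing in $\varepsilon$, and $\Phi_\varepsilon(0)\ge0$.

The map $j\mapsto\Sigma^\varepsilon_t$ is concave in the semidefinite order. The integrand of $\Phi_\varepsilon$ is jointly concave and nondecreasing in $\Sigma^\varepsilon$. Hence $\Phi_\varepsilon$ is concave.

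Strong convergence of $(\varepsilon,j)$ implies uniform convergence of $\Sigma^\varepsilon$. By Fatou's lemma, $\Phi_\varepsilon(j)$ is jointly upper semicontinuous. Being concave, each $\Phi_\varepsilon$ is also weakly upper semicontinuous.

We next prove coercivity. Let $\dot z=A^\lambda z+G\tilde\nu$ with $z_0=0$, and put $\nu=\tilde\nu+2\lambda G^\top Fz$. Then $\dot z=Az+G\nu$, so $\|\tilde\nu\|_{L^2}\le C\|\nu\|_{L^2}$. By (17), for some $c>0$,
$$
\int_0^T\Big(\lambda\|z\|_U^2-\tfrac12\|\tilde\nu\|^2\Big)dt\le-\tfrac12\Big(1-\frac\lambda{\lambda_0}\Big)\|\nu\|_{L^2}^2\le-c\|\tilde\nu\|_{L^2}^2 .
$$
Thus Lemma 11 applies to the data $(A^\lambda,G,U,0)$ with some weight $\lambda'>\lambda$. It gives $\Xi\ge0$ with
$$\dot\Xi+(A^\lambda)^\top\Xi+\Xi A^\lambda+U+2\lambda'\,\Xi GG^\top\Xi=0,\qquad \Xi_T=0.$$
Taking $Y=[\,0\ \ 2\lambda'\Xi G\,]$ in (10), we obtain
$$
\frac d{dt}\operatorname{Tr}(\Xi\Sigma^\varepsilon)\le-\operatorname{Tr}(U\Sigma^\varepsilon)+\frac{q(\Sigma^\varepsilon,j)}{2\lambda'}+\operatorname{Tr}\big(\Xi(LL^\top+I)\big).
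$$
Integration yields $\Phi_\varepsilon(j)\le C-\frac12(1-\lambda/\lambda')\,\mathcal C$.

If $\mathcal C<\infty$, then $\Sigma^\varepsilon\ge0$, and (10) also gives
$$\tfrac d{dt}\operatorname{Tr}\Sigma^\varepsilon\le C(1+\operatorname{Tr}\Sigma^\varepsilon)+q(\Sigma^\varepsilon,j),\qquad\|j\|_F^2\le\|\Sigma^\varepsilon\|\,q(\Sigma^\varepsilon,j).$$
By Gronwall's inequality, $\|j\|_{L^2}^2\le C(1+\mathcal C)\,\mathcal C$. The sets $\{\Phi_\varepsilon\ge0\}$ are therefore bounded in $L^2$, uniformly in $\varepsilon$. So each $\Phi_\varepsilon$ has a maximizer $j^\varepsilon=[\,g^\varepsilon\ \ b^\varepsilon\,]$, with finite value.

**Step 3. Derive a Riccati equation.** Fix $\varepsilon>0$ and drop it from $j^\varepsilon$ and $\Sigma^\varepsilon$. Put $\Gamma:=L-g$ and $q:=q(\Sigma,j)$. As long as $\Sigma>0$,
$$
\frac d{dt}\log\det\Sigma=2\operatorname{Tr}A^\lambda+2\operatorname{Tr}\big(j^\top\Sigma^{-1}[\,L\ \ G\,]\big)-\operatorname{Tr}(g^\top\Sigma^{-1}g)+\varepsilon\operatorname{Tr}\Sigma^{-1}.
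$$
By Cauchy–Schwarz, the second term is at least $-\varepsilon\operatorname{Tr}\Sigma^{-1}-Cq/\varepsilon$. The right side is thus bounded below by the integrable function $-C-(1+C/\varepsilon)q$. Hence $\Sigma>0$ on all of $[0,T]$, and $\Phi_\varepsilon$ is differentiable at $j$ in every direction of $L^2$.

Define $M\ge0$ by
$$-\dot M=(A^\lambda)^\top M+MA^\lambda+2\lambda U+\Sigma^{-1}jj^\top\Sigma^{-1},\qquad M_T=0.$$
Integrating $\operatorname{Tr}(M\,\delta\Sigma)$ by parts shows that the derivative of $\Phi_\varepsilon$ in the direction $[\,\delta g\ \ \delta b\,]$ is
$$
\int_0^T\Big(\operatorname{Tr}\big[\delta g^\top(M\Gamma-\Sigma^{-1}g)\big]+\operatorname{Tr}\big[\delta b^\top(MG-\Sigma^{-1}b)\big]\Big)dt .
$$
It vanishes at the maximizer, so $\Sigma^{-1}j=M[\,\Gamma\ \ G\,]$. Therefore
$$
-\dot M=(A^\lambda)^\top M+MA^\lambda+2\lambda U+M(\Gamma\Gamma^\top+GG^\top)M.\tag{21}
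$$
Using $LL^\top-\Gamma\Gamma^\top=\Gamma g^\top+g\Gamma^\top+gg^\top$, we also get
$$
\frac d{dt}\operatorname{Tr}(M\Sigma)=-2\lambda\operatorname{Tr}(U\Sigma)+q+\operatorname{Tr}(g^\top Mg)+\varepsilon\operatorname{Tr}M .
$$
Integrating and using $M\ge0$ gives
$$
\tfrac12\int_0^T\operatorname{Tr}(g^\top Mg)\,dt\le\max\Phi_\varepsilon.\tag{22}
$$

**Step 4. Bound the payoff of every attack.** Let $(\beta,\tilde\nu)$ be square-integrable and progressive in a filtration for which $w$ is a Brownian motion. For $g\in L^2$, define
$$
de=\big(A^\lambda e+G\tilde\nu-(L-g)\beta\big)dt+g\,dw,\qquad e_0=0,\tag{23}
$$
and
$$
\mathcal P(g):=\mathbb E\int_0^T\Big(\lambda\|e\|_U^2-\tfrac12\|\beta\|^2-\tfrac12\|\tilde\nu\|^2\Big)dt .
$$
Under the policy $u^{L-g}$, the closed loop is linear, so $u$ and $\tilde\nu$ are square-integrable for every attack. The error $x-\zeta$ solves (23), and (6) gives $\mathcal J=\lambda\mathcal D_\lambda+\mathcal P(g)$.

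For $g=g^\varepsilon$, apply Itô's formula to $\frac12e^\top Me$. Since $\mathbb E\sup_t\|e_t\|^2<\infty$, the stochastic integral has mean zero. Equations (21) and (22) give
$$
\mathcal P(g^\varepsilon)=\tfrac12\mathbb E\int_0^T\Big(\operatorname{Tr}(g^\top Mg)-\|\beta+\Gamma^\top Me\|^2-\|\tilde\nu-G^\top Me\|^2\Big)dt\le\max\Phi_\varepsilon.\tag{24}
$$

**Step 5. Remove the regularization.** Along some sequence $\varepsilon\to0$, the maximizers $j^\varepsilon$ converge weakly to a limit $\bar j=[\,\bar g\ \ \bar b\,]$. Let $\mu:=\lim_{\varepsilon\to0}\max\Phi_\varepsilon$, so that $\mu\ge\max\Phi$. For each $\varepsilon'>0$, weak upper semicontinuity and monotonicity give
$$\Phi_{\varepsilon'}(\bar j)\ge\limsup_{\varepsilon\to0}\Phi_{\varepsilon'}(j^\varepsilon)\ge\mu.$$
Letting $\varepsilon'\to0$ shows that $\Phi(\bar j)=\mu=\max\Phi$.

Fix an attack against $u^{L-\bar g}$, and hold its processes $(\beta,\tilde\nu)$ fixed in (23). Then $e$ is a continuous affine function of $g$, so $\mathcal P$ is convex and weakly lower semicontinuous. By (24), $\mathcal P(\bar g)\le\mu$. Thus $\sup\mathcal J\le\lambda\mathcal D_\lambda+\max\Phi$ for the policy $u^{L-\bar g}$.

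For any maximizer $j^*$, inequality (20) is (12). It shows that $u^{L-\bar g}$ is minimax, and that every minimax policy equals $u^{L-g^*}$ almost everywhere for Wiener measure. Policies that agree in this sense have the same payoffs, because the law of $y$ under any attack is absolutely continuous with respect to Wiener measure. ∎

**Proof of Corollary 8.** For $g=0$, equation (23) is the ODE in (8) with inputs $(\beta,\tilde\nu)$. If $2\lambda\gamma^2\le1$, the definition of $\gamma$, applied to each sample path, gives $\mathcal P(0)\le0$. Since $\Phi(0)=0$, Theorem 7 gives (i).

Otherwise, some deterministic pair $(\beta,\tilde\nu)$ has $\mathcal P(0)>0$. Scaling this pair makes the payoff against $u^L$ unbounded. By Theorem 7, $j=0$ is then not a maximizer, so $0<\max\Phi<\infty$. ∎

## D Proofs of Theorems 9 and 10 in Section 5

**Proof of Theorem 9.** With $G=0$, identity (6) reads
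$$\mathcal D-\mathcal D_0=\mathbb E\int_0^T\|u-\mathsf u(x)\|_S^2\,dt$$
whenever $\mathcal D<\infty$. For the LQG policy, (23) with $g=0$ bounds this by $2\gamma^2\mathcal S$. Equality holds when $\beta$ is a deterministic leading singular function.

Denote the right side of (13) by $\mathcal V_1(s)$. Let $\mathcal V_2(s)$ be the supremum of $\int\operatorname{Tr}(Uz\Pi z^\top)\,dt$ over all $l$ and all profiles $v$ with $\log\det(I+\int v^\top v\,dt)\le2s$. Lemma 12 gives $\mathcal V_1\le\mathcal V_2$.

**Step 1. Show that $\mathcal V\le\mathcal V_1$.** The function $\mathcal V_1$ is nondecreasing and concave on $[0,\infty)$. It is at most $\mathcal B$, since $\Sigma\le\Sigma^\circ$. Let $c\ge0$ be a supergradient at $s$, and take $1/\lambda=c+\varepsilon$. Then
$$\lambda^{-1}\max\Phi\le\sup_{s'\ge0}\big(\mathcal V_1(s')-cs'\big)=\mathcal V_1(s)-cs.$$
For the minimax policy of Theorem 7, every attack with $\mathcal S\le s$ satisfies
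$$\mathcal D-\mathcal D_0\le\lambda^{-1}(\max\Phi+s)\le\mathcal V_1(s)+\varepsilon s.$$
Now let $\varepsilon\to0$.

**Step 2. Show that $\mathcal V_2\le\mathcal V$.** A keyed attack meets the budget only on average over the key, so we modify it. Replacing $v$ by $v\mathbf 1_{[\delta,T]}$ does not increase the log-determinant. As $\delta\to0$, the corresponding $z$ and $\Pi$ converge uniformly. We may therefore assume that $v=0$ on $[0,\delta]$, where $y=w$.

Apply the standard normal distribution function $\mathsf N$ to $l$ disjoint normalized increments of one coordinate of $y$ on $[0,\delta]$. This gives a uniform vector $\upsilon\in[0,1)^l$. For a parameter $\vartheta\in[0,1)^l$, use the key
$$\xi:=\mathsf N^{-1}\big((\upsilon+\vartheta)\bmod1\big),$$
defined coordinatewise.

For each fixed $\vartheta$, this rule is an attack. Its key is standard Gaussian and independent of the increments of $w$ after time $\delta$. By (18), $\eta_t\sim N(0,\Pi_t)$, so $\mathcal S\le s$ for every $\vartheta$.

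If $\vartheta$ is uniform and independent of $w$, then $\xi$ is independent of the whole path of $w$. By (19), the average of $\mathcal D-\mathcal D_0$ over $\vartheta$ is at least $\int\operatorname{Tr}(Uz\Pi z^\top)\,dt$ for every policy. Hence $\mathcal V=\mathcal V_1=\mathcal V_2$.

**Step 3. Prove (14).** Let $\varphi_i$ be orthonormal right singular functions associated with the $\gamma_i$. Take a profile with finitely many columns $(e^{2s_i}-1)^{1/2}\varphi_i$. Then $\Pi_t\ge\Pi_T=\operatorname{diag}(e^{-2s_i})$, so
$$\int_0^T\operatorname{Tr}(Uz\Pi z^\top)\,dt\ge\sum_i\gamma_i^2(1-e^{-2s_i}).$$
Infinite sums follow by truncation.

For the upper bound, fix $t$ and regard a feasible profile as an operator $\mathsf v:\mathbb R^l\to L^2([0,t])$. Write $z_t=-\mathsf K\mathsf v$, where $\mathsf Kf:=\int_0^t\Psi_t\Psi_\sigma^{-1}L_\sigma f_\sigma\,d\sigma$. Then $\mathsf K\mathsf K^*=\Sigma^\circ_t$. Every eigenvalue of $\mathsf v^*\mathsf v$ is at most $e^{2s}-1$, so
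$$
z_t\Pi_tz_t^\top=\mathsf K\,\mathsf v(I+\mathsf v^*\mathsf v)^{-1}\mathsf v^*\,\mathsf K^*\le(1-e^{-2s})\,\Sigma_t^\circ .
$$
Taking the trace against $U_t$ and integrating proves the bound.

**Step 4. Prove (15).** If $\tau$ is deterministic, so is $\beta$. Use the policy $u^{\theta L}$ with a constant $\theta$. The solution of (23) is then a centered part plus a deterministic part, and
$$\mathcal D-\mathcal D_0\le(1-\theta)^2\mathcal B+2\theta^2\gamma^2s.$$
Take $\theta=\mathcal B/(\mathcal B+2\gamma^2s)$ and use $\gamma^2\le\mathcal B$. ∎

**Proof of Theorem 10.** For $t\in[0,\infty]$, put
$$\mathcal R_t(\Sigma,g):=A\Sigma+\Sigma A^\top+L_tg^\top+gL_t^\top-gg^\top.$$
This map is concave, and (11) reads $\dot\Sigma=\mathcal R_t(\Sigma,g)$. The feasible set of $\psi(\kappa)$ is compact, since it is closed and satisfies $0\le\Sigma\le\Sigma_\infty$ and $\|g\|_F^2\le2\kappa\|\Sigma_\infty\|$.

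**Step 1. Prove the upper limit.** Let $g$ be feasible in (13) with $s=\kappa T$. Then $0\le\Sigma_t\le\Sigma_t^\circ\le CI$ and $\int\|g\|_F^2\,dt\le CT$, so the time averages $(\bar\Sigma,\bar g)$ are bounded.

Average (11) over $[0,T]$. Jensen's inequality and the limit $T^{-1}\int\|L_t-L_\infty\|^2dt\to0$ give
$$\mathcal R_\infty(\bar\Sigma,\bar g)\ge-o(1)I,\qquad q(\bar\Sigma,\bar g)\le2\kappa.$$
Also $T^{-1}\int\operatorname{Tr}(U\Sigma)\,dt=\operatorname{Tr}(U_\infty\bar\Sigma)+o(1)$. Every limit point of the averages is feasible for $\psi(\kappa)$. Hence $\limsup\mathcal V(\kappa T)/T\le\psi(\kappa)$.

**Step 2. Prove the lower limit.** Let $\Sigma^1$ solve $(A-I)\Sigma^1+\Sigma^1(A-I)^\top+L_\infty L_\infty^\top=0$. By controllability, $\mathcal R_\infty(\Sigma^1,L_\infty)=2\Sigma^1>0$.

Combine an optimizer of $\psi(\kappa)$, the pair $(0,0)$, and the pair $(\Sigma^1,L_\infty)$, with weights $1-\delta$, $\delta-\delta^2$ and $\delta^2$. For small $\delta$, this gives a nearly optimal pair $(\hat\Sigma,\hat g)$ with
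$$\hat\Sigma>0,\qquad\mathcal R_\infty(\hat\Sigma,\hat g)>0,\qquad q(\hat\Sigma,\hat g)<2\kappa.$$
Choose $t_0$ and $c>0$, independent of $T$, such that $\Sigma^\circ_{t_0}>0$ and $\mathcal R_t(\hat\Sigma,\hat g)\ge c\hat\Sigma$ for $t\ge t_0$.

On $[0,t_0]$, take $v_t=(e^{A(t_0-t)}L_t)^\top$ and $g=-z\Pi v^\top$. Differentiation shows that $\Sigma=z\Pi z^\top$, and (10) gives $q(\Sigma,g)\le\operatorname{Tr}(v\Pi v^\top)$. The cost on this interval is therefore a finite constant. Since $z_{t_0}=-\Sigma^\circ_{t_0}$ is invertible, $\Sigma_{t_0}\ge\chi_0\hat\Sigma$ for some $\chi_0\in(0,1]$.

For $t\ge t_0$, take $g_t=\chi_t\hat g$ with $\chi_t:=\min\{1,\chi_0e^{c(t-t_0)}\}$. Then
$$\dot\chi\,\hat\Sigma\le\chi\,\mathcal R_t(\hat\Sigma,\hat g)\le\mathcal R_t(\chi\hat\Sigma,\chi\hat g).$$
Comparison for Lyapunov equations gives $\Sigma_t\ge\chi_t\hat\Sigma$, and hence $q(\Sigma_t,g_t)\le q(\hat\Sigma,\hat g)<2\kappa$. For large $T$, this $g$ is feasible in (13), and its value is at least $T\operatorname{Tr}(U_\infty\hat\Sigma)-o(T)$. Letting $\delta\to0$ proves the limit.

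**Step 3. Identify the threshold and the scalar value.** Under observability, let $O>0$ solve $A^\top O+OA+U_\infty=0$. For a feasible pair, set $\Omega:=A\Sigma+\Sigma A^\top+L_\infty L_\infty^\top$. Then
$$\Omega\ge(L_\infty-g)(L_\infty-g)^\top,\qquad\operatorname{Tr}\big(U_\infty(\Sigma_\infty-\Sigma)\big)=\operatorname{Tr}(O\Omega).$$
The last quantity vanishes exactly when $\Sigma=\Sigma_\infty$ and $g=L_\infty$. The Lyapunov equation gives $q(\Sigma_\infty,L_\infty)=-2\operatorname{Tr}A$, so this pair is feasible exactly when $\kappa\ge-\operatorname{Tr}A$.

In the scalar case, this pair gives (16) for $\kappa\ge\alpha$. For $\kappa<\alpha$, assume $L_\infty>0$ by symmetry. The constraints become
$$\alpha g^2/\kappa\le2\alpha\Sigma\le2L_\infty g-g^2.$$
They force $0\le g\le2\kappa L_\infty/(\alpha+\kappa)<L_\infty$. The upper bound on $\Sigma$ increases with $g$ on this range, and the right endpoint is feasible. Substituting it gives (16). ∎
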